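# A Fixed Edge Order Makes the Greedy Triangulation a Constant-Factor Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cheng and Xu view triangulations as the bases of an independence system, and they give a greedy algorithm for it that accepts arbitrary weights. With Euclidean lengths as weights, its worst-case ratio to the minimum weight triangulation is Θ(√n). We ask whether other weights, fixed before the points are seen, can do better. We give explicit weights, depending only on the length and direction of a segment, for which the ratio is below 18.05 on every planar point set with no three points collinear. The proof uses a new matching theorem for triangles. We also show that every order based on length alone has worst-case ratio Ω(√n). For 0 < ε ≤ 1, the best ratio attainable with weights within a factor 1+ε of the lengths is Θ(min{1/ε, √n}).

## 1 Introduction

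The greedy algorithm for an independence system scans the elements by increasing weight and keeps each one that preserves independence. Cheng and Xu [CX95] apply it to triangulations in two ways, to edges weighted by length and to triangles weighted by perimeter. They show by examples that either version can beat the other. This raises a broader question, since the weights that steer the algorithm need not be the costs by which its output is judged. *Can the segments of the plane be ordered, once and for all, so that the greedy triangulation is always within a constant factor of the minimum total length?*

Ordering by length gives the ratio Θ(√n) [Lev87, LK98], and we know of no better earlier bound for any fixed order. The constant-factor algorithms of [LK98, RW18, AMM26] all inspect the partial triangulation in order to decide which edges to try next.

We answer the question affirmatively for point sets with no three points collinear. The segments are grouped by length, and each group is scanned by direction, alternately counterclockwise and clockwise, from a prescribed starting direction. The resulting ratio is below 18.05. This does not improve the ratio 4.575 known for unrestricted polynomial-time algorithms [AMM26]. The improvement, from Θ(√n) to a constant, is for the greedy algorithm itself.

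Cheng and Xu close by asking for stronger matching theorems and for applications of matchings to minimum weight triangulation. Our analysis provides a new matching theorem and such an application.

Section 2 proves the matching theorem and relaxes the notion of a light triangle. Section 3.1 defines the order and proves the upper bound. Section 3.2 shows that length alone cannot give a constant ratio, and determines how far the weights must depart from the lengths. Section 4 discusses related work.

## 2 Interlocking triangles

Throughout, S is a set of n ≥ 3 points in the plane, no three collinear. Two segments *cross* if they meet in a single point interior to both. Two distinct segments with endpoints in S are disjoint, share only an endpoint, or cross. A closed triangle with vertices in S is *empty* if it contains no other point of S.

We write |pq| for distance. We write ℓ(·) for the length of a segment, the perimeter of a triangle, or the total edge length of a triangulation. MWT(S) is a triangulation minimizing ℓ.

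Let Δ and Δ′ be empty triangles whose interiors meet. Each vertex of the convex polygon Δ ∩ Δ′ is either a common vertex of the two triangles or a crossing of two sides. If there are s vertices of the first kind and c of the second, put

μ(Δ, Δ′) = s + c/2 − 2.

If the interiors are disjoint, put μ(Δ, Δ′) = 0. We say that Δ and Δ′ *interlock* if μ(Δ, Δ′) > 0. In particular, every empty triangle interlocks with itself.

### 2.1 A matching theorem for interlocking triangles

**Theorem 1** *For any two triangulations T and T′ of S, there is a perfect matching between their triangles in which matched triangles interlock.*

**Proof** We show that the matrix (μ(Δ, Δ′)), indexed by the triangles of T and T′, is doubly stochastic.

Suppose the interiors of Δ and Δ′ meet. Then s + c ≥ 3, which gives μ ≥ 0 when s ≥ 1. When s = 0, the sides of Δ ∩ Δ′ come alternately from Δ and Δ′. Hence c is even and at least 4, and again μ ≥ 0.

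Now fix Δ in T. The edges of T′ cut it into the pieces Δ ∩ Δ′, and a piece has angle sum π(s + c − 2). Suppose the edges of T′ cross the sides of Δ at N points. Each such point is a vertex of exactly two pieces, whose angles there add up to π. All other angles of pieces lie at vertices of Δ, and they add up to π. Summing over the pieces gives

Σ (s + c − 2) = N + 1 and Σ c = 2N.

So the row of Δ sums to 1. By symmetry, so does every column.

Let F be a set of triangles of T. Its rows have total |F|, and their positive entries lie in the columns of triangles that interlock with a member of F. There are therefore at least |F| such triangles, and Hall's theorem gives the matching. □

**Remark.** The entries of the matrix lie in {0, 1/2, 1}. Thus the bipartite graph of interlocking pairs is a disjoint union of single edges and even cycles.

### 2.2 Nearly light triangles

In [CX95], a triangle is light if its perimeter is smaller than that of every other empty triangle overlapping it. For C ≥ 1, we call an empty triangle Δ *C-light* if ℓ(Δ) ≤ C·ℓ(Δ′) for every empty triangle Δ′ that interlocks with it.

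**Corollary 1** *Suppose every triangle of a triangulation T is C-light, and let T′ be any triangulation of S. For every k, the k-th smallest triangle perimeter in T is at most C times the k-th smallest in T′. Moreover, ℓ(T) ≤ C·ℓ(T′).*

**Proof** The first claim follows by taking the partners, under Theorem 1, of the k smallest triangles of T′. Let h be the perimeter of the convex hull of S. Summing over the whole matching gives 2ℓ(T) − h ≤ C(2ℓ(T′) − h), which implies the second claim. □

**Remark.** Theorem 6 of [CX95] matches triangles that overlap and share a vertex. That relation would not serve here. In a triangulated regular n-gon, a triangle containing the center overlaps, and shares a vertex with, an empty triangle whose perimeter is smaller by a factor Ω(n).

We next give a local test for C-lightness. The *cone* of a triangle vv₁v₂ at v is the open convex region between the rays vv₁ and vv₂. The *clearance* cl(Δ) is the least distance |vq|, where v is a vertex of Δ and q is a point of S in the cone of Δ at v. If there is no such pair, the clearance is infinite.

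**Lemma 1** *If two distinct empty triangles Δ and Δ′ interlock, then cl(Δ) ≤ ((1+√3)/4)·ℓ(Δ′).*

**Proof** Suppose first that s ≥ 1. If some common vertex v has a vertex q of Δ′ in the cone of Δ at v, then cl(Δ) ≤ |vq| ≤ ℓ(Δ′)/2, as required.

Otherwise, at every common vertex the cone of Δ is contained in that of Δ′, because the two cones overlap. This is impossible:

- If s ≥ 2, then Δ ⊆ Δ′, since the interior of a triangle is the intersection of any two of its cones. Emptiness then gives Δ = Δ′.
- If s = 1, the two sides of Δ′ at the common vertex miss the interior of Δ. Only the third side produces crossings, so c ≤ 2 and μ ≤ 0.

Suppose now that s = 0. Then c is even and exceeds 4, so Δ ∩ Δ′ is a hexagon whose sides come alternately from the two triangles. Label Δ = a₁a₂a₃ and Δ′ = b₁b₂b₃ so that the side of Δ opposite aᵢ crosses the two sides of Δ′ at bᵢ. Choose the labels so that Δ has its largest angle at a₁.

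The line a₁a₂ separates b₃ from b₁ and b₂. The side b₁b₂ meets Δ, so b₁ lies on the same side of this line as Δ. The same holds for the line a₁a₃. Thus b₁ lies in the cone of Δ at a₁.

The side b₂b₃ crosses both a₁a₂ and a₁a₃, so ∠b₂a₁b₃ ≥ π/3. Let d = |b₂b₃|, and let m be the midpoint of b₂b₃. The law of cosines gives |a₁b₂|² + |a₁b₃|² ≤ 2d². The formula for a median then gives |a₁m| ≤ (√3/2)d. Also |mb₁| ≤ (ℓ(Δ′) − d)/2. Since d ≤ ℓ(Δ′)/2,

|a₁b₁| ≤ ℓ(Δ′)/2 + ((√3 − 1)/2)·d ≤ ((1+√3)/4)·ℓ(Δ′). □

## 3 Applications to greedy triangulations

Computing MWT(S) is NP-hard [MR08]. By Corollary 1 and Lemma 1, a triangulation approximates it within a constant factor if each triangle has perimeter at most a constant times its clearance. We now give an order for which the greedy triangulation has this property.

### 3.1 The alternating order

Fix r with 1 < r ≤ 2. For a segment e, let φ(e) ∈ [0, π) be the counterclockwise angle from the x-axis to its line. The *class* of e is the integer j with r^(j−1) < ℓ(e) ≤ r^j. The *phase* and *weight* of a segment of class j are

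κ(e) = ((−1)^j φ(e) + jπ/6) mod π ∈ [0, π),

w_r(e) = r^(j + κ(e)/π).

Sorting by weight means sorting by class, and by phase within a class. Note that

ℓ(e) ≤ w_r(e) < r²·ℓ(e).  (1)

The following is the greedy algorithm of [CX95] on edges, run with these weights.

```
Algorithm Alternating Greedy
Input  : a point set S
Output : a triangulation T

T := ∅;
sort the segments spanned by S by nondecreasing w_r (ties arbitrary);
for each segment e in this order do
    if e crosses no edge of T then T := T ∪ {e}
end for
```

**Theorem 2** *Let S have no three points collinear, let 1 < r ≤ 2, and put*

ρ(r) = ((1+√3)/2)·(1 + r⁵/(r − 1)).

*Every triangle in the output T of Alternating Greedy is ρ(r)-light. Consequently ℓ(T) ≤ ρ(r)·ℓ(MWT(S)). For r = 5/4 we have ρ(r) < 18.05.*

The idea is as follows. A large triangle of small clearance arises only through a cascade, in which longer and longer segments at one vertex are each rejected because of an earlier edge. These earlier edges are always turned in the same sense relative to the segments they block. A scan in that sense stops the cascade, unless the starting direction of the scan falls between the two directions. The term jπ/6 prevents this exception from occurring twice in succession.

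For the proof, fix a triangle Δ of T, a vertex v of Δ, and a point q ∈ S in the cone of Δ at v. Put t = |vq|. The segment vq crosses the side of Δ opposite v, so vq ∉ T. Call the edges of T that cross vq *blockers*.

We first work to the left of the directed line vq and measure angles counterclockwise from its direction. For a blocker e we use the following notation.

- x(e) is its crossing with vq, and a(e) is its left endpoint.
- β(e) is the angle of the direction from x(e) to a(e).
- p(e) is the point of S − {v} in the closed triangle v x(e) a(e) whose direction from v has the smallest angle. This angle is α(e).
- D(e) is the closed triangle bounded by e and the rays vq and vp(e).

The only points of S in D(e) are v and p(e). We also have

0 < α(e) < β(e) < π and |vp(e)| ≤ ℓ(e) + t.  (2)

**Lemma 2** *Let e be a blocker and let p = p(e).*

1. *If an edge f of T crosses vp, then f is a blocker and x(f) is strictly nearer to v than x(e). Moreover, α(e) ≤ α(f) and α(e) < β(f).*
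2. *If vp ∈ T, then p is the vertex of Δ to the left of vq. Moreover, p lies in the triangle v x(g) a(g) for every blocker g with |vx(g)| ≤ |vx(e)|.*

**Proof** (1) The edge f enters the interior of D(e), and neither of its endpoints lies in D(e). It differs from e and does not cross e, so it must leave D(e) through the open segment vx(e). Thus f is a blocker nearer to v.

The part of the triangle v x(f) a(f) lying at angles below α(e) is contained in D(e). It therefore contains no point of S − {v}. Hence α(e) ≤ α(f) < β(f).

(2) Let v₁ be the left vertex of Δ. Since vp ∈ T, the edge vv₁ has angle at most α(e). It does not cross e, so v₁ ∈ D(e), and hence v₁ = p.

The second claim is clear for g = e. Otherwise, the left part of g enters the interior of D(e) at x(g). It cannot end in D(e) except at p, and it crosses neither e nor vp. So it reaches the ray vp at or beyond p, which proves the claim. □

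We now define the *left chain*. Put p₀ = q and α₀ = 0. If vp_(i−1) ∉ T, choose an edge eᵢ of T that crosses vp_(i−1) and was examined before it. This edge is a blocker, by definition when i = 1 and by Lemma 2(1) when i > 1. Put pᵢ = p(eᵢ), αᵢ = α(eᵢ) and βᵢ = β(eᵢ).

The crossing points move strictly toward v, so the chain ends at some m ≥ 1 with vp_m ∈ T. For 1 ≤ i ≤ m we have

α_(i−1) ≤ αᵢ < βᵢ.  (3)

**Lemma 3** *If j is even and r^j − r^(j−1) ≥ t, then |vpᵢ| ≤ r^(j+2) for every point pᵢ of the left chain.*

**Proof** For each even k there is a number γ_k ∈ [0, π) such that a segment of class k at angle ψ from vq has phase (ψ − γ_k) mod π. The definition of the phase gives

γ_(j+2) − γ_j ≡ −π/3 (mod π).  (4)

Let k ∈ {j, j+2}. Then r^k − r^(k−1) ≥ t, and r ≤ 2 gives r^k ≥ 2t. Suppose that i is the first index with |vpᵢ| > r^k. Necessarily i ≥ 1. We claim that eᵢ has class k and that

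α_(i−1) < γ_k < 2π/3 and αᵢ > γ_k − π/6.  (5)

By (2), ℓ(eᵢ) > r^k − t ≥ r^(k−1). On the other hand, eᵢ was examined before vp_(i−1), whose length is at most r^k. So both segments have class k, and κ(eᵢ) ≤ κ(vp_(i−1)). As a function of the angle, the phase is strictly increasing on each of [0, γ_k) and [γ_k, π). Since α_(i−1) < βᵢ, it follows that

α_(i−1) < γ_k ≤ βᵢ.

Write x = x(eᵢ) and a = a(eᵢ). The sides vx and xa of the triangle vxa have length at most r^k. This triangle contains pᵢ, which is farther than r^k from v. Hence va is strictly its longest side, and the opposite angle π − βᵢ exceeds π/3. Thus βᵢ < 2π/3.

Finally, pᵢ lies between the line of eᵢ and the parallel line through v. These lines are at distance at most t, so

sin(βᵢ − αᵢ) ≤ t/|vpᵢ| < 1/2.

As 0 < βᵢ − αᵢ < 2π/3, we get βᵢ − αᵢ < π/6. This proves the claim.

Now suppose the lemma fails. Let i and i′ be the first indices at which the distance from v exceeds r^j and r^(j+2), respectively. The edges eᵢ and e_(i′) have different classes, so i < i′. By (3) and (5),

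γ_j − π/6 < αᵢ ≤ α_(i′−1) < γ_(j+2) < 2π/3.

Since γ_j ≥ 0, this gives −π/6 < γ_(j+2) − γ_j < 2π/3, which contradicts (4). □

**Proof of Theorem 2** Define the right chain in the same way, measuring angles clockwise. Lemma 2 holds on the right by symmetry. With clockwise angles, the description of the phases in the proof of Lemma 3 holds for the odd classes, and so does (4). Thus Lemma 3 holds for the right chain with j odd.

Let j₀ be the least integer with r^(j₀) − r^(j₀−1) ≥ t, and put θ = r^(j₀+3). Minimality gives r^(j₀−2)·(r − 1) < t, so

θ < t·r⁵/(r − 1).

One of j₀ and j₀+1 is even and the other is odd. By Lemma 3, all points of both chains are within distance θ of v. The last blocker of each chain was examined before a segment of class at most j₀+3, so its length is at most θ.

Among the blockers of length at most θ, let g = ab be the one that crosses vq nearest to v. Apply Lemma 2(2) to the last blocker of each chain. It shows that both other vertices of Δ lie in the triangle vab. Perimeter is monotone under inclusion of convex sets, so

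ℓ(Δ) ≤ |va| + |vb| + |ab| ≤ 2t + 2|ab| < 2(1 + r⁵/(r − 1))·t.

This holds for every choice of v and q, so ℓ(Δ) ≤ 2(1 + r⁵/(r − 1))·cl(Δ). By Lemma 1, Δ is ρ(r)-light. Corollary 1 gives the bound on ℓ(T). Finally, ρ(5/4) = 18.041… . □

### 3.2 Lower bounds

The alternating order uses directions, and it departs from the order of the lengths. We now show that length information alone is not enough, and that a constant ratio requires a departure of constant size. The construction adapts the idea of Levcopoulos's example [Lev87].

**Theorem 3** *The following hold with absolute implied constants, for sets of n points with no three collinear.*

1. *For 0 < ε ≤ 1, there is a set on which the greedy algorithm on edges has ratio Ω(min{1/ε, √n}) for all weights w with ℓ(e) ≤ w(e) ≤ (1+ε)ℓ(e).*
2. *Fix any linear order on the positive reals. Suppose segments are examined according to the position of their lengths in this order, with equal lengths taken in any order. Then there is a set on which the ratio is Ω(√n).*

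**Proof** Let d be an integer with 2 ≤ d ≤ √n/2, and put k = n − d − 1, so that k ≥ d². Put δ = 1/(8n), η = δ/(4d) and g(x) = 2x − 3 − 1/x. Our sets consist of:

- a set C of k points (u, −ηu²), with u ∈ {δ, 2δ, …, nδ};
- the point b = (1, −η);
- points aᵢ = (xᵢ, ηg(xᵢ)) for 1 ≤ i ≤ d, where x₁ = 2 and 1/2 ≤ x_(i+1) − xᵢ ≤ 2.

Every distance exceeds the corresponding horizontal distance by less than δ ≤ 1/8. We first show that the ratio is at least d/24 whenever the following condition holds.

(∗) For all i < d and all c ∈ C, the segment ba_(i+1) is examined before caᵢ.

Orientations do not depend on η, so we check them with η = 1.

(a) The line aᵢa_l is y = 2x − 3 + (x − xᵢ − x_l)/(xᵢx_l). The point b and all of C lie above it.

(b) A line through two points of C is y = −(u + u′)x + uu′. The point b lies below it and every aᵢ lies above it. The same holds for the tangents to the parabola at points of C, where u = u′.

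(c) Each line baᵢ has positive slope, and C lies above it.

Together with the strict concavity of the two curves, these facts show that no three points are collinear.

By (a) and (c), the points below the line ba_l are exactly the aᵢ with i < l. A segment aᵢa_m with i < l < m does not cross ba_l, because b and a_l both lie above its line. A segment caᵢ with c ∈ C and i < l does cross ba_l, because b lies below its line by (c) and a_l lies above it by (a). Hence the segments crossing ba_l are exactly the caᵢ with c ∈ C and i < l.

Assume (∗), and suppose the algorithm accepts some caᵢ with i < d. Consider the first such segment accepted. When ba_(i+1) was examined earlier, nothing crossing it had been accepted. So ba_(i+1) was accepted, yet it crosses caᵢ. This is a contradiction.

Let c₁ be the leftmost point of C. By (b) and (c), every other c ∈ C is interior to the triangle c₁ba_d. Such a point has a neighbor above its tangent line in every triangulation. In the greedy triangulation this neighbor can only be a_d. As x_d ≥ (d+3)/2 and k ≥ 4, the greedy triangulation has length at least (k − 1)d/2 ≥ 3kd/8.

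For comparison, triangulate the convex hull of C with 2k − 3 edges, each of length at most 1/4. By (b), we may join a₁ to all of C without crossings, using k edges of length at most 2. At most 3d further edges, each of length at most 2d, complete a triangulation. The total is at most k/2 + 2k + 6d² < 9k. So the ratio is at least d/24.

It remains to arrange (∗). If the value of d chosen below is less than 2, the assertion is trivial.

For part 1, take d = min{⌊1/(4ε)⌋, ⌊√n/2⌋} and xᵢ = (i+3)/2. For i < d we have

|ba_(i+1)| ≤ xᵢ − 3/8 < d and |caᵢ| ≥ xᵢ − 1/8.

Since εd ≤ 1/4, it follows that w(ba_(i+1)) < w(caᵢ).

For part 2, take d = ⌊√n/2⌋ and begin with all n candidates for C. Suppose aᵢ has been chosen, with i < d. Its distances to the candidates are distinct and lie in [xᵢ − 1/8, xᵢ]. Mark the candidate whose distance comes first in the given order. By continuity, we can choose x_(i+1) ∈ [xᵢ + 1/2, xᵢ + 2] so that |ba_(i+1)| equals this distance. At most d − 1 candidates are marked in all. Let C consist of any k unmarked ones. Then (∗) holds. □

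Levcopoulos and Krznaric [LK98] prove that the greedy triangulation by Euclidean length has length O(√n)·ℓ(MWT(S)). This completes the following trade-off.

**Corollary 2** *Let 0 < ε ≤ 1. Among fixed weights w with ℓ(e) ≤ w(e) ≤ (1+ε)ℓ(e), the best worst-case ratio of the greedy algorithm on edges, over sets of n points with no three collinear, is Θ(min{1/ε, √n}).*

**Proof** The lower bound is Theorem 3(1). By (1), the weights w_r with r = √(1+ε) are admissible, and ρ(r) = O(1/ε). The weights w = ℓ are also admissible, and they give O(√n). □

## 4 Conclusion and related work

One fixed ordering of the segments reduces the worst-case ratio of the greedy triangulation from Θ(√n) to a constant. No ordering by length alone does so. In the terminology of Borodin, Nielsen and Rackoff [BNR03], Alternating Greedy is a fixed-priority algorithm.

The closest algorithms are the following.

- The quasi-greedy algorithm [LK98] was the first to achieve a constant ratio. It departs from the length order when the edges already chosen form a certain pattern.
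- Raghvendra and Wessels [RW18] process edges in geometrically growing classes and alternate greedy scans with a repair step on the faces. Their ratio is 21, or 14 in expectation.
- Azizeddin, Mahmoudkhan and Mohammadkhani [AMM26] refine that framework to obtain 4.575.

Length classes and rank-by-rank comparison, there for edges, appear in the last two papers. Theorem 2 shows that a constant ratio needs no repair step if each class is scanned in a suitable order. A quasi-polynomial approximation scheme is given in [RS09].

Matching theorems for triangulations originate in [CX95] and in independent work of Aichholzer, Aurenhammer, Rote and Taschwer; see the joint paper [AAC+96]. Our proof of Theorem 1 builds on the angle count in Theorem 6 of [CX95]. The quantity πμ is a combinatorial area of the kind used in normal surface theory [Lac00]. A relative of the remark after Theorem 1 is Lemma 2.10 of Yousefi and Young [YY14], by which their rounding procedure assigns a triangle to at most two faces of a convex partition.

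We do not know the best constant that a fixed order can achieve. We also leave open whether the output of Alternating Greedy can be computed in O(n log n) time; the direct implementation makes O(n³) crossing tests.

## References

- [AAC+96] O. AICHHOLZER, F. AURENHAMMER, S.-W. CHENG, N. KATOH, G. ROTE, M. TASCHWER, AND Y.-F. XU, *Triangulations intersect nicely*, Discrete & Computational Geometry, 16 (1996), pp. 339–359.
- [AMM26] S. AZIZEDDIN, P. MAHMOUDKHAN, AND S. MOHAMMADKHANI, *A 4.575 approximation for Euclidean minimum-weight triangulation*, arXiv:2612.07305, 2026.
- [BNR03] A. BORODIN, M. NIELSEN, AND C. RACKOFF, *(Incremental) priority algorithms*, Algorithmica, 37 (2003), pp. 295–326.
- [CX95] S.-W. CHENG AND Y.-F. XU, *Constrained independence system and triangulations of planar point sets*, in Proc. COCOON, 1995.
- [Lac00] M. LACKENBY, *Word hyperbolic Dehn surgery*, Inventiones Mathematicae, 140 (2000), pp. 243–282.
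- [Lev87] C. LEVCOPOULOS, *An Ω(√n) lower bound for the nonoptimality of the greedy triangulation*, Information Processing Letters, 25 (1987), pp. 247–251.
- [LK98] C. LEVCOPOULOS AND D. KRZNARIC, *Quasi-greedy triangulations approximating the minimum weight triangulation*, Journal of Algorithms, 27 (1998), pp. 303–338.
- [MR08] W. MULZER AND G. ROTE, *Minimum-weight triangulation is NP-hard*, Journal of the ACM, 55(2), 2008.
- [RS09] J. REMY AND A. STEGER, *A quasi-polynomial time approximation scheme for minimum weight triangulation*, Journal of the ACM, 56(3), 2009.
- [RW18] S. RAGHVENDRA AND M. WESSELS, *A grid-based approximation algorithm for the minimum weight triangulation problem*, in Proc. SODA, 2018; arXiv:1706.03263.
- [YY14] A. YOUSEFI AND N. YOUNG, *On a linear program for minimum-weight triangulation*, SIAM Journal on Computing, 43 (2014), pp. 25–51; arXiv:1111.5305.
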